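# The Price of an Unknown Horizon in Multi-armed Bandits, and a Law of the Iterated Logarithm for Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

The most popular bandit algorithms run without knowing the horizon $n$, while minimax theory usually assumes that $n$ is given. This paper determines, with sharp constants, what that knowledge is worth. We construct a horizon-free optimistic policy for $K$ arms whose regret at confidence $1-\delta$ is at most $\sqrt{(K-1)n\log(K/\delta)/2}$ plus lower-order terms, against any adversary. No policy that knows $n$ has a better leading term, either as $\delta\to0$ or, in expected regret, as $K\to\infty$. The policy also yields a law of the iterated logarithm: for every $K$, the best almost sure regret guarantee is $\sqrt{(K-1)n\log\log n/2}$, up to an additive $\mathcal O(\sqrt n)$. For pseudo-regret against adaptive adversaries, on the other hand, the horizon does matter. With two arms, not knowing it multiplies the minimax value by an explicit constant $\gamma\approx1.493$. We also show that two-armed canonical UCB has the minimax tail exponent at a specific $\sqrt{n\log n}$ threshold.

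## 1 Introduction

**Background and motivation.** The worst-case regret in the $K$-armed bandit problem is of order $\sqrt{Kn}$. Kalvit and Zeevi (2021) went beyond orders of magnitude and beyond expectations for one algorithm. They showed that on its hardest two-armed instances, UCB with exploration coefficient $\rho$ has regret concentrated near $0.226\sqrt{\rho n\log n}$. Their result raises the same question for the problem itself. Among all policies that run indefinitely, as UCB does, what is the best possible worst-case behavior along a sample path? And how much is lost relative to a policy that is told when the game ends?

**An illustrative calculation.** A high-probability policy such as Exp3.P adds a bonus to its reward estimates. With rewards in $[-1,1]$, bonus rate $\theta$ and confidence $1-e^{-L}$, the best bound this analysis can give has the form $L/\theta+\theta Kn/2$. Its minimum is $\sqrt{2KnL}$. If $n$ is unknown, one takes $\theta_t\propto1/\sqrt t$, and the bound $L/\theta_n+\sum_t\theta_tK/2$ has minimum $2\sqrt{KnL}$. The same factor $\sqrt2$ appears throughout online learning. We will see that it can be removed entirely at high confidence, whereas for two-armed pseudo-regret an even larger factor is unavoidable.

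**Previous work.** High-probability and almost sure guarantees for adversarial bandits go back to Auer et al. (2002). The high-probability bounds were improved by Audibert and Bubeck (2010) and Neu (2015), and Gerchinovitz and Lattimore (2016) showed that the order $\sqrt{Kn\log(1/\delta)}$ is necessary. Restarting these algorithms gives almost sure regret of order $\sqrt{n\log\log n}$, with a further loss in the constant.

For pseudo-regret, the best bounds we know of are about $\sqrt{2Kn}$ with a known horizon (Lattimore and Szepesvári, 2019) and $2\sqrt{Kn}$ without one (Zimmert and Seldin, 2021). Work following Kalvit and Zeevi has described the dynamics of specific algorithms (Han et al., 2024; Han, 2026) and the trade-off between regret and variability of the allocation (Chen and Lu, 2026).

The closest precedent for our question has full information. With two experts, the minimax regret is asymptotically $\sqrt{n/(2\pi)}$ for a known horizon (Cover, 1965) and about $0.653\sqrt n$ for an unknown one (Harvey et al., 2020). We know of no counterpart under bandit feedback.

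**Contributions.** Theorem 1 gives finite-time guarantees for a horizon-free policy in which each arm's bonus rate is driven by that arm's accumulated variance. Theorem 2 identifies the optimal almost sure growth of regret for every $K$. Theorem 3 supplies known-horizon benchmarks, which show that the policy loses nothing to leading order at high confidence or with many arms. Theorem 4 gives a precise sense in which canonical UCB is minimax. Theorem 5 computes the exact price of an unknown horizon for two-armed pseudo-regret.

**Organization of the paper.** §2 sets up the model and the policy. §3 states the results and outlines the main arguments, and §4 lists what remains open. Complete proofs are in the appendices.

## 2 The model and notation

**Notation.** The letter $C$ denotes a universal constant, and $C_K$ a constant depending only on $K$. Both may change from line to line. Logarithms are natural.

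**The model.** There are $K\ge2$ arms. In round $t$, the environment chooses rewards $X_{i,t}\in[0,1]$. The policy draws an arm $A_t$ from a distribution $p_t$ determined by its past actions and observations, and it observes only $X_{A_t,t}$. Given the past, $A_t$ is independent of the current rewards. A policy is *horizon-free* if the same policy is used for every $n$.

An *adaptive* environment may randomize and react to past actions. An *oblivious* environment is a fixed reward sequence. A *stochastic* environment draws rewards independently from fixed distributions with means $\mu_i$. We use three measures of regret:

$$R_n=\max_i\sum_{t=1}^n(X_{i,t}-X_{A_t,t}),\qquad \bar R_n=\sum_{t=1}^n\big(\max_i\mu_i-\mu_{A_t}\big),$$

$$\mathcal R_n(\pi)=\sup_{\text{adaptive}}\ \max_i\ \mathbb E\sum_{t=1}^n(X_{i,t}-X_{A_t,t}).$$

The first is the realized regret. The second is defined for stochastic environments. The third is the worst-case pseudo-regret of a policy $\pi$. Proofs use the centered rewards $r_{i,t}=2X_{i,t}-1$ and $Y_t=r_{A_t,t}$, which doubles all regrets.

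Set
$$\alpha=\sqrt{\tfrac K{K-1}},\qquad \beta=\tfrac1{\sqrt{K-1}},\qquad \eta_t=\tfrac1{8\sqrt{t+K}},\qquad \kappa_t=\tfrac1{\sqrt{K(t+K)}}.$$

> **Algorithm 1.** *Input:* confidence levels $L_1\le L_2\le\cdots$. Set $U_{i,0}=0$ and $w_{i,0}=K$. For $t=1,2,\dots$:
>
> 1. Let $q_t$ maximize $\langle q,U_{t-1}\rangle+(2/\eta_t)\sum_i\sqrt{q_i}$ over the probability simplex.
> 2. Compute floors and bonus rates
> $$\phi_{i,t}=\min\Big\{\frac1K,\ \frac{L_t}{\sqrt{w_{i,t-1}}}+\kappa_t\Big\},\qquad \theta_{i,t}=\min\Big\{\frac1K,\ \alpha\sqrt{\frac{2L_t}{w_{i,t-1}}}\Big\}+\kappa_t.$$
> 3. Draw $A_t$ from $p_{i,t}=\max\{q_{i,t},\phi_{i,t}\}/Z_t$, where $Z_t$ normalizes.
> 4. Set $U_{i,t}=U_{i,t-1}+\big(Y_t\mathbf 1\{A_t=i\}+\theta_{i,t}/2\big)/p_{i,t}$ and $w_{i,t}=w_{i,t-1}+1/p_{i,t}$.

We take $L_t=\ell_t+4\log\ell_t$. The *constant tuning* uses $\ell_t=\log(C_0K/\delta)$, and the *growing tuning* uses $\ell_t=\log(C_0K(1+\log t)/\delta)$. Here $C_0$ is a large universal constant.

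Step 1 is the forecaster of Audibert and Bubeck (2010). Bonuses proportional to $1/p_{i,t}$ come from Exp3.P, and centered estimates appear in Zimmert and Seldin (2021). The new ingredient is the choice of $\theta_{i,t}$.

## 3 Main results

### 3.1 Regret along sample paths

**Theorem 1 (Horizon-free guarantees).** *Let $\delta\in(0,1/2]$, and write*
$$\mathsf B_n(\ell)=\sqrt{(K-1)n\ell/2}+C\sqrt{Kn}+C(K\ell)^3.$$
*In every adaptive environment, Algorithm 1 satisfies the following.*

*(I) With the constant tuning and $\ell=\log(K/\delta)$, for every $n$,*
$$\mathbb P\big(R_n>\mathsf B_n(\ell)\big)\le\delta\qquad\text{and}\qquad\mathbb ER_n\le\mathsf B_n(\ell).$$

*(II) With the growing tuning, with probability at least $1-\delta$,*
$$R_n\le\mathsf B_n\big(\log(K(1+\log n)/\delta)\big)\quad\text{for all }n.$$

*In stochastic environments, the same bounds hold for $\bar R_n$.*

**Discussion and intuition.** The total bonus of arm $i$ is about $\alpha\sqrt{2Lw_{i,n}}$. If $p_{i,t}=p_i$ is constant, this amounts to $\alpha\sqrt{2L/(np_i)}$ per round, the familiar UCB term. The policy can thus be read as UCB for rewards that change over time.

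**Proof sketch.** The estimation error of arm $i$ has variance at most $w-n$, where $w=w_{i,n}$. Since $\sqrt{w-n}\le\alpha\sqrt w-\beta\sqrt n$, the bonus covers this error with $\beta\sqrt{2Ln}$ to spare. The bonuses cost $\frac12\sum_i\theta_{i,t}$ in round $t$. A single rate can be large, but every sampling history satisfies
$$\sum_iw_{i,t-1}^{-1/2}\le\sqrt{K/t}.\tag{1}$$
The net cost is therefore $(\alpha\sqrt K-\beta)\sqrt{2Ln}=\sqrt{2(K-1)nL}$ in centered units. Appendix C gives the full proof. $\square$

**Theorem 2 (Law of the iterated logarithm).** *Fix $K\ge2$, and let $f(n)=\sqrt{(K-1)n\log\log n/2}$.*

*(I) Under Algorithm 1 with the growing tuning, in every adaptive environment, almost surely $R_n\le f(n)+C_K\sqrt n$ for all large $n$.*

*(II) For every policy there is an oblivious environment in which, almost surely, $R_n\ge f(n)-C_K\sqrt n$ for infinitely many $n$.*

*In particular, the smallest almost sure bound that a policy can guarantee on $\limsup_nR_n/\sqrt{n\log\log n}$ is $\sqrt{(K-1)/2}$.*

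To measure the price of an unknown horizon, we compare Theorem 1 with policies that know $n$.

**Theorem 3 (Known-horizon benchmarks).** *The following hold for every policy, including those that depend on $n$ and $\delta$.*

*(I) Fix $K$. If $\delta$ is small enough and $n\ge\log^3(1/\delta)$, there is a stochastic environment with*
$$\mathbb P\Big(\bar R_n\ge\sqrt{(K-1)n\log(1/\delta)/2}-C_K\sqrt n\Big)>\delta.$$
*There is also an oblivious environment in which this holds for $R_n$.*

*(II) As $K\to\infty$ with $n\ge K^2$, there is an adaptive environment with $\mathbb ER_n\ge(1-o(1))\sqrt{Kn\log K/2}$.*

**Discussion.** Suppose $n\ge\log^6(1/\delta)$. Theorems 1 and 3 then show that knowing the horizon improves the minimax $(1-\delta)$-quantile by at most $C_K\sqrt n$, uniformly over small $\delta$. This holds in stochastic, oblivious and adaptive environments alike. Similarly, for $n\ge K^6$, knowing the horizon improves the minimax expected regret against adaptive environments by a factor tending to one as $K\to\infty$.

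**The case of canonical UCB.** The two-armed policy studied by Kalvit and Zeevi plays each arm once. In round $t+1$ it then maximizes the empirical mean plus $\sqrt{\rho\log t/N_i(t)}$, where $N_i(t)$ counts the pulls of arm $i$.

**Theorem 4 (UCB has the minimax tail exponent).** *Let $K=2$, $\rho>0$ and $x_n=1+\sqrt{\rho n\log n/2}$. Under canonical UCB,*
$$\sup_{\text{stochastic}}\mathbb P(\bar R_n>x_n)=n^{-\rho+o(1)}.$$
*For any sequence of policies, this supremum is at least $n^{-\rho-o(1)}$.*

Thus the extra $\sqrt{\log n}$ in the worst-case regret of UCB buys a tail guarantee whose exponent no policy can improve.

### 3.2 Where the horizon has a price

For $a>0$, let $G_a$ be the positive solution on $(0,1)$ of
$$G(p)\,G''(p)=\frac1{p(1-p)},\qquad G(1/2)=a,\quad G'(1/2)=0.\tag{2}$$
It extends continuously to $[0,1]$. Define
$$\gamma=\min_{a>0}G_a(1).$$
Appendix A gives an integral formula for $\gamma$ and proves $\sqrt{2\log2}\le\gamma\le2\sqrt{\log2}$. Numerical evaluation gives $\gamma\approx1.493$.

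**Theorem 5 (Exact price for two arms).** *Let $K=2$.*

*(I) With a known horizon, $\lim_{n\to\infty}\inf_\pi\mathcal R_n(\pi)/\sqrt n=1/2$.*

*(II) With an unknown horizon, $\min_\pi\limsup_{n\to\infty}\mathcal R_n(\pi)/\sqrt n=\gamma/2$.*

**Proof sketch.** The optimal horizon-free policy follows the regularized leader with regularizer $\sqrt t\,G_a(p)$. Equation (2) says that the growth of this regularizer exactly offsets the variance of the reward estimates.

For the lower bound, the adversary would like to stop at an unfavorable moment. However, $\mathcal R_n$ concerns a horizon fixed before play begins. The adversary therefore draws a Brownian path in advance and reads the horizon off that path. It then reveals the path through the rewards, at a speed that the policy cannot influence. The construction uses a solution of (2) for which the horizon has a tail of order $t^{-1/2}$. Appendix G gives the full proof. $\square$

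**Discussion.** A critical $t^{-1/2}$ tail also drives the two-expert lower bound of Harvey et al. (2020). Their adversary controls the flow of information directly. In a bandit problem the policy chooses what to observe, which is why the embedding is needed.

## 4 Concluding remarks and open problems

The value of knowing the horizon depends on how regret is measured. It is negligible for high quantiles, and for expected regret against adaptive environments with many arms. It is a factor of about $1.493$ for two-armed pseudo-regret.

Several cases are not settled here. Theorem 5 covers only two arms, and its lower bound uses an adaptive environment. We do not determine the price for expected regret in stochastic or oblivious environments. The constants in the lower-order terms of Theorem 1 have not been optimized. Finally, closing the $\mathcal O(\sqrt n)$ window in Theorem 2 would be a step towards an integral test for regret.

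---

**Guide to the appendices.** Appendix A studies $\gamma$, and Appendix B collects standard inequalities. Appendix C proves Theorem 1. Appendix D proves Theorem 3, including a lemma used for Theorem 2 in Appendix E. Appendices F and G prove Theorems 4 and 5.

## A An expression for $\gamma$

Write $v(p)=p(1-p)$. The function $G_a$ is symmetric and convex, and $G_a''\le1/(av)$. Since $\int_{1/2}^1(1-p)/v\,dp=\log2$, we have $a\le G_a\le a+(\log2)/a$. This gives the continuous extension and $\gamma\le2\sqrt{\log2}$. Integrating $(G_a^2/2)''\ge1/v$ gives $\gamma\ge\sqrt{2\log2}$.

On $[1/2,1)$, the inequality $G''\ge4/G$ implies $(G')^2\ge8\log(G/a)$. Hence
$$p-\tfrac12\le\int_a^{G_a(p)}\big(8\log(g/a)\big)^{-1/2}dg,$$
and so
$$G_a(p)\to\infty\ \text{ as }a\to0,\quad\text{for each }p\ne1/2.\tag{3}$$
As $G_a(1)$ is continuous in $a$, the minimum defining $\gamma$ is attained.

Substituting $x=\frac12\log\frac p{1-p}$ and $y=G/\sqrt v$ turns (2) into $y''=y+4/y$. Integrating this equation gives
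$$G_a(1)=a\exp\int_1^\infty\Big(\frac1{\sqrt{s^2-1}}-\frac1{\sqrt{s^2-1+2a^{-2}\log s}}\Big)ds.$$
Quadrature gives a minimum of about $1.493$, near $a=0.60$. No proof uses this numerical value.

## B Auxiliary results

**Fact 1.** *Let $y>0$. Each of the following holds for all $n$ simultaneously, with probability at least $1-e^{-y}$.*

*(a) If $D_t$ are martingale differences with predictable bounds $c_t$ on $|D_t|$ and $v_t$ on the conditional variance, and $\lambda>0$, then*
$$\sum_{t\le n}D_t\le\frac y\lambda+\frac\lambda2\sum_{t\le n}v_te^{\lambda c_t}.$$

*(b) If $\xi_t\in[0,1]$ are adapted and $\lambda\in(0,1]$, then*
$$\sum_{t\le n}\xi_t\le(1+\lambda)\sum_{t\le n}\mathbb E[\xi_t\mid\text{past}]+y/\lambda.$$

Both follow from Ville's inequality. Use $e^x\le1+x+x^2e^{|x|}/2$ for (a), and $e^x\le1+x+x^2$ on $[0,1]$ for (b).

**Fact 2.** *Let $q_t$ be as in Step 1 of Algorithm 1, and put $g_t=U_t-U_{t-1}$. If $\eta_t\sqrt{q_{j,t}}\,|g_{j,t}|\le1/2$ for all $j,t$, then for every $i$,*
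$$U_{i,n}-\sum_{t\le n}\langle q_t,g_t\rangle\le\frac{2\sqrt K}{\eta_n}+2\sum_{t\le n}\eta_t\sum_jq_{j,t}^{3/2}g_{j,t}^2.$$

*Proof.* Let $\Phi_t(U)=\max_q\{\langle q,U\rangle+(2/\eta_t)(\sum_j\sqrt{q_j}-\sqrt K)\}$. It is nonincreasing in $t$, with $\Phi_1(0)=0$ and $\Phi_n(U)\ge U_i-2\sqrt K/\eta_n$. By optimality of $q_t$, the quantity $\Phi_t(U_t)-\Phi_t(U_{t-1})-\langle q_t,g_t\rangle$ is at most
$$\sum_j\sup_{x\ge0}\Big\{(x-q_{j,t})g_{j,t}-\frac{(\sqrt x-\sqrt{q_{j,t}})^2}{\eta_t\sqrt{q_{j,t}}}\Big\}=\sum_j\frac{\eta_tq_{j,t}^{3/2}g_{j,t}^2}{1-\eta_t\sqrt{q_{j,t}}\,g_{j,t}}.$$
Sum over $t$. $\square$

## C Proof of Theorem 1

Let $L_0$ be a large universal constant. For $C_0$ large enough, both tunings satisfy
$$L_1\ge L_0+\log K,\qquad 0\le L_t-L_s\le2\log\big(1+\log(t/s)\big)\quad(s\le t).\tag{4}$$

**Proposition.** *Fix an integer $m\ge1$ and $x\ge0$, and put $L=L_m$. With probability at least $1-CKL^2e^{-L-x}$, for all $n\in[m,2m]$,*
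$$2R_n\le\sqrt{2(K-1)nL}+C(1+x)\sqrt{Kn}+C(KL)^3.$$
*In stochastic environments the same holds for $2\bar R_n$.*

We may assume $m\ge(KL)^3$, since otherwise the bound is trivial. By (4), $L_n\le L+2$. Below, $\mathcal E$ denotes any quantity bounded by $C(1+x)\sqrt{Kn}+C(KL)^3$.

The definitions give $1\le Z_t\le2$, $\kappa_t\le\phi_{i,t}$ and $\theta_{i,t}\le3\phi_{i,t}$. Consequently,
$$q_{i,t}\le Z_tp_{i,t},\qquad p_{i,t}\ge\phi_{i,t}/2\ge\kappa_t/2,\qquad |g_{i,t}|\le\frac{\mathbf 1\{A_t=i\}}{p_{i,t}}+3.\tag{5}$$

### C.1 The cost of bonuses and floors

Put $p_{i,0}=1/K$, so that $w_{i,t-1}=\sum_{s=0}^{t-1}1/p_{i,s}$. The inequality between harmonic and arithmetic means gives $1/w_{i,t-1}\le t^{-2}\sum_{s<t}p_{i,s}$. Summing over $i$ and applying Cauchy–Schwarz proves (1). Therefore
$$\frac12\sum_{t\le n}\sum_i\theta_{i,t}\le\alpha\sqrt{2KnL_n}+\sqrt{Kn}\le\alpha\sqrt{2KnL}+\mathcal E.\tag{6}$$

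Next, $Z_t-1\le\sum_i\phi_{i,t}\mathbf 1\{q_{i,t}<\phi_{i,t}\}$. The terms with $\phi_{i,t}\le2\kappa_t$ sum to at most $4\sqrt{Kn}$.

Every other term has $p_{i,t}\le\phi_{i,t}\le2L_n/\sqrt{w_{i,t-1}}$, so $\sqrt{w_i}$ increases by at least $1/(5L_n)$ in that round. The $k$th such term for arm $i$ is thus at most $10L_n^2/k$. Hence
$$\sum_{t\le n}(Z_t-1)\le4\sqrt{Kn}+10KL_n^2(1+\log n)\le\mathcal E.\tag{7}$$
For the last step, note that $KL^2\log n$ is at most $(KL)^3$ if $\log n\le K^2L$, and at most $\log^3n$ otherwise.

### C.2 Tracking the optimistic totals

By (5), $\sqrt{q_{j,t}}\,|g_{j,t}|\le2\kappa_t^{-1/2}+3\le4\sqrt{t+K}$, so Fact 2 applies. Dropping the index $t$, and using $\sum_j\theta_j\le2$, we have
$$2\eta\sum_jq_j^{3/2}g_j^2\le\frac{12\eta}{\sqrt{p_A}}+36\eta,\qquad \langle q,g\rangle\le Y+\Big|\frac{q_A}{p_A}-1\Big|+\frac12\sum_j\theta_j+(Z-1).$$
The variable $12\eta/\sqrt{p_A}+|q_A/p_A-1|$ lies in $[0,4]$. Its conditional mean is at most
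$$12\eta\sqrt K+\|q-p\|_1\le12\eta\sqrt K+2(Z-1).$$
Combining Fact 1(b) with (6) and (7), with probability at least $1-e^{-L-x}$, for all $i$ and all $n\in[m,2m]$,
$$U_{i,n}-\sum_{t\le n}Y_t\le\alpha\sqrt{2KnL}+\mathcal E.\tag{8}$$

### C.3 The bonus covers the estimation error

Fix $i$, and write $w=w_{i,n}\ge n$. Define
$$B=\sum_{t\le n}\frac{\theta_{i,t}}{2p_{i,t}},\qquad D_t=r_{i,t}\Big(1-\frac{\mathbf 1\{A_t=i\}}{p_{i,t}}\Big),\qquad M=\sum_{t\le n}D_t.$$
Then $\sum_{t\le n}r_{i,t}=U_{i,n}+M-B$. We use only that the $D_t$ are martingale differences with $|D_t|\le3/p_{i,t}$ and conditional variance at most $1/p_{i,t}-1$. Our goal is
$$M-B\le-\beta\sqrt{2Ln}+\mathcal E.\tag{9}$$

*A lower bound on $B$.* Let $m_0=m/(2KL^2)$. For $t<m_0$ we have $\kappa_t\ge L/\sqrt m$. For $t\ge m_0$, (4) gives $L_t\ge L-2\log(1+3L)\ge(\sqrt L-1)^2$. Also $1/K\ge L/\sqrt m$. In both cases, for every $t\le n$,
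$$p_{i,t}\ge\frac L{4\sqrt w},\qquad \theta_{i,t}\ge h(w_{i,t-1})+\kappa_n,\tag{10}$$
where
$$h(z)=\min\Big\{\frac L{2\sqrt m},\ \frac{\alpha\sqrt2(\sqrt L-1)}{\sqrt z}\Big\}.$$
Since $h$ is nonincreasing, $2B\ge\int_K^wh+(w-K)\kappa_n$. Using $\int_0^w\min\{c,d/\sqrt z\}\,dz\ge2d\sqrt w-d^2/c$, we obtain
$$B\ge\alpha\sqrt{2Lw}-2\sqrt w+\frac w{4\sqrt{Kn}}-C\sqrt n.\tag{11}$$

*An upper bound on $M$.* Take a geometric grid of ratio $1-L^{-1/2}$ covering the values $\alpha\sqrt{2L/z}$ for $m\le z\le1024KLm$. Add the point $\lambda_0=1/(32\sqrt{Km})$. The grid has at most $CL^2$ points, each at least $1/(C\sqrt{Km})$. Apply Fact 1(a) with $y=L+x$ at every grid point. The total failure probability is at most $CL^2e^{-L-x}$, and $x/\lambda\le\mathcal E$ throughout the grid.

Suppose first that $w\le1024KLm$. Put $\lambda_*=\alpha\sqrt{2L/w}$, and choose a grid point $\lambda\in[(1-L^{-1/2})\lambda_*,\lambda_*]$. By (10), $3\lambda/p_{i,t}\le24/\sqrt L$ for every $t\le n$. Thus
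$$M\le\Big(1+\frac C{\sqrt L}\Big)\Big(\frac L{\lambda_*}+\frac{\lambda_*(w-n)}2\Big)+\mathcal E.$$
Since $\alpha^2-1=\beta^2$, the arithmetic–geometric mean inequality gives
$$\frac L{\lambda_*}+\frac{\lambda_*(w-n)}2=\sqrt{2L}\Big(\alpha\sqrt w-\frac{\beta^2\sqrt w}{2\alpha}-\frac{\alpha n}{2\sqrt w}\Big)\le\sqrt{2L}\,(\alpha\sqrt w-\beta\sqrt n).$$

Now suppose that $w>1024KLm$. By (5), $p_{i,t}\ge1/(6\sqrt{Km})$, so $e^{3\lambda_0/p_{i,t}}\le2$. Hence
$$M\le32L\sqrt{Km}+\frac w{32\sqrt{Km}}+\mathcal E\le\frac w{8\sqrt{Kn}}+\mathcal E.$$

In either case, subtracting (11) leaves
$$M-B\le-\beta\sqrt{2Ln}+C\sqrt w-\frac w{8\sqrt{Kn}}+\mathcal E.$$
The two terms involving $w$ sum to at most $C\sqrt{Kn}$, which proves (9).

### C.4 Conclusion

Add (8) and (9), take a union bound over $i$, and use $\alpha\sqrt K-\beta=\sqrt{K-1}$. This proves the Proposition for $R_n$.

In a stochastic environment, let $i$ be an optimal arm. Put $e_t=Y_t(\mathbf 1\{A_t=i\}/p_{i,t}-1)$ and $\Delta_t=\sum_jp_{j,t}(\mu_i-\mu_j)$. Then $e_t$ has conditional mean $2\Delta_t$ and conditional second moment at most $1/p_{i,t}-1$. So §C.3 applies to $D_t=2\Delta_t-e_t$. Since $\sum_te_t=U_{i,n}-B-\sum_tY_t$, the bound of the Proposition holds for $2\sum_t\Delta_t$. Fact 1(b) with $\lambda=L^{-1/2}$ transfers it to $2\bar R_n$ at an additional cost $\mathcal E$.

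For Theorem 1, note that $\sqrt{L_t}\le\sqrt{\ell_t}+C$ and $L_t^2e^{-L_t}\le25\ell_t^{-2}e^{-\ell_t}$. For part (I), take $m=n$. Setting $x=0$ gives the probability bound, and integrating over $x$ gives the expectation. For part (II), take $x=0$ and $m=2^j$. The failure probabilities sum to at most
$$\frac{C\delta}{C_0}\sum_{j\ge0}\frac1{(j+1)\log^2(j+2)}\le\delta.\tag{12}$$
This completes the proof. $\square$

## D Proof of Theorem 3

All centered rewards in this appendix take the values $\pm1$.

### D.1 Part (I)

**Lemma 1.** *Fix $K$, let $L$ be sufficiently large, and let $n\ge L^3$. Put $b=K\sqrt{2L/((K-1)n)}$ and $a=b(K-1)/K$. Choose an arm $I$ uniformly at random. For every policy, each of the following events has probability at least $e^{-L-C_K\sqrt L}$.*

*(a) With independent centered rewards of mean $a$ on arm $I$ and mean $0$ elsewhere,*
$$\sum_{t\le n}(X_{I,t}-X_{A_t,t})\ge\sqrt{(K-1)nL/2}-C_K\sqrt n.$$

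*(b) With independent centered rewards of mean $a$ on arm $I$ and mean $-b/K$ elsewhere,*
$$\bar R_n\ge\sqrt{(K-1)nL/2}.$$

*Proof.* (a) Let $P_i$ be the law of $(A_t,Y_t,r_{i,t})_{t\le n}$ given $I=i$. Define $Q_i$ by making every observed reward fair, and giving $r_{i,t}$ mean $b$ whenever $A_t\ne i$. The observed history has the same law $Q$ under every $Q_i$. Writing $N_i=N_i(n)$, we have $\sum_iQ(N_i\le n/K)\ge1$.

The two laws differ only in the mean of $r_{i,t}$. The difference is $a$ if $A_t=i$, and $b/K$ otherwise. On $\{N_i\le n/K\}$, the sum of the conditional Kullback–Leibler divergences is therefore
$$\frac{1+\mathcal O(b^2)}2\Big(N_ia^2+(n-N_i)\frac{b^2}{K^2}\Big)\le(1+\mathcal O(b^2))L\le L+1.$$
Under $Q_i$, the difference between $\log(dQ_i/dP_i)$ and this sum is a martingale of variance at most $C_KL$. Also, $\sum_t(r_{i,t}-Y_t)-b(n-N_i)$ is a martingale of variance at most $2n$.

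Let $E_i$ be the event that $N_i\le n/K$ and that these two martingales end within $C_K\sqrt L$ and $C_K\sqrt n$ of zero, respectively. Chebyshev's inequality gives $\sum_iQ_i(E_i)\ge1/2$. The regret bound holds on $E_i$, since $bn(K-1)/K=\sqrt{2(K-1)nL}$. Finally, $P_i(E_i)\ge e^{-L-C_K\sqrt L}Q_i(E_i)$. Average over $i$.

(b) Compare the law of the observed history with $Q$. The means again differ by $a$ when $A_t=i$ and by $b/K$ otherwise, and now $2\bar R_n=b(n-N_i)$. The same calculation applies. $\square$

For part (I), choose $L$ so that the probability bound in Lemma 1 equals $2\delta$. Then $\sqrt L\ge\sqrt{\log(1/\delta)}-C_K$. By averaging, some value of $I$ in (b), and some reward sequence in (a), has the required property.

### D.2 Part (II)

Fix a small $\varepsilon>0$, and put
$$\zeta=\varepsilon/20,\qquad a=\sqrt{2(1-\varepsilon)K\log K/n},\qquad s=\lfloor(1+\varepsilon/2)n/K\rfloor.$$
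Each arm is initially *active* with probability $\zeta^2$, independently of the others. Active arms have centered mean $a$, and all others have mean $0$. Let $\Lambda_i$ be the product of $1+aY_t$ over the past pulls of arm $i$. Once $\Lambda_i\ge1/\zeta$, the arm is *retired* and is inactive from then on.

Given the observed history, the activity indicators are independent. An unretired arm is active with probability
$$\frac{\zeta^2\Lambda_i}{1-\zeta^2+\zeta^2\Lambda_i}\in\big[\zeta^2\Lambda_i/2,\ 2\zeta\big].\tag{13}$$
Hence $\mathbb E\sum_{t\le n}Y_t\le2\zeta an$.

The successive observations of each arm can be generated in advance, independently across arms. Call arm $i$ *good* if $\Lambda_i$ stays in $[K^{-1+\varepsilon/4},1/\zeta)$ during its first $s$ observations.

Consider an initially inactive arm. By Ville's inequality, it reaches the upper limit with probability at most $\zeta$. After $s$ observations, $\log\Lambda_i$ has mean at least $-(1-\varepsilon/2+o(1))\log K$ and variance $\mathcal O(\log K)$. By Kolmogorov's inequality, it crosses the lower limit with probability $o(1)$. Thus, with probability $1-o(1)$, at most $3\zeta K$ arms fail to be good.

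At least $\varepsilon K/3$ arms are pulled at most $s$ times. So, with probability $1-o(1)$, at least $\varepsilon K/6$ arms finish unretired with $\Lambda_i\ge K^{-1+\varepsilon/4}$. Given any such history, (13) shows that some arm is still active, except with probability $\exp(-\varepsilon\zeta^2K^{\varepsilon/4}/12)=o(1)$.

That arm had conditional mean $a$ in every round. Azuma's inequality gives
$$\mathbb E\max_i\sum_{t\le n}r_{i,t}\ge(1-o(1))an-C\sqrt{n\log K}.$$
Therefore $2\,\mathbb ER_n\ge(1-2\zeta-o(1))an$. Let $\varepsilon\to0$. $\square$

## E Proof of Theorem 2

The series (12) converges, and $\sqrt{L_n}-\sqrt{\log\log n}\to0$. Part (I) thus follows from the Proposition and the Borel–Cantelli lemma.

For part (II), put $n_j=j!$. For all large $j$, use an independent copy of the environment in Lemma 1(a) on the block $(n_{j-1},n_j]$, with distinguished arm $I_j$. Earlier blocks have zero centered rewards. Choose the parameter $L$ of block $j$ so that the probability bound equals $1/j$. Then $\sqrt L=\sqrt{\log j}-\mathcal O_K(1)$.

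The lemma applies conditionally on the past. Since $\sum_j1/j=\infty$, Lévy's extension of the Borel–Cantelli lemma applies. Almost surely, for infinitely many $j$, the regret to $I_j$ within block $j$ is at least
$$\sqrt{(K-1)n_j\log j/2}-C_K\sqrt{n_j}.$$

It remains to control the earlier blocks. Given the distinguished arms, their expected contribution to the regret against any arm is $\mathcal O_K(\sqrt{n_{j-1}\log j})=o(\sqrt{n_j})$ in absolute value, whichever arms are played. By Azuma's inequality, the remaining martingale exceeds $\sqrt{n_j}$ in absolute value for some arm with probability at most $2Ke^{-j/8}$. This is summable.

Finally, $\sqrt{\log\log n_j}-\sqrt{\log j}\to0$. So the assertion holds almost surely for this random reward sequence. The sequence is independent of the policy's randomization, and Fubini's theorem gives a fixed sequence for which it holds. $\square$

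## F Proof of Theorem 4

The lower bound is Lemma 1(b) with $L=\rho\log n+1$.

For the upper bound, let arm 1 be optimal with gap $\Delta$, and fix a small $\varepsilon>0$. Let $z_i$ be the maximum over $k\le n$ of $\sqrt k$ times the absolute error of the mean of the first $k$ observations of arm $i$. Hoeffding's maximal inequality on geometric blocks gives
$$\mathbb P(z_i>z)\le C_\varepsilon(\log n)\,e^{-2(1-\varepsilon)z^2}.$$
Write $u_t=\sqrt{\rho\log t}$. By independence and a Chernoff bound, the event $z_1^2+z_2^2\le(1-\varepsilon)u_n^2/2$ fails with probability at most $n^{-(1-3\varepsilon)\rho+o(1)}$, uniformly over instances. We work on this event.

Suppose arm 2 is last pulled in round $t+1$, with preceding counts $s_1+s_2=t$. Then $\bar R_n\le1+\Delta s_2$. If $t\le\sqrt n$, this is at most $x_n$ for large $n$. Otherwise, comparing the two indices gives
$$\Delta s_2\le(u_t+z_2)\sqrt{s_2}+(z_1-u_t)s_2/\sqrt{s_1}.$$

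If $\sqrt n<t\le n^{1-\varepsilon}$, then $z_1\le u_t$, so the right side is $o(x_n)$.

If $t>n^{1-\varepsilon}$, then $z_1^2+z_2^2\le u_t^2/2$. With $y=\sqrt{s_2/s_1}$, Cauchy–Schwarz gives
$$\Delta s_2\le u_t\sqrt t\Big(\frac{y(1-y)}{\sqrt{1+y^2}}+\frac y{\sqrt2}\Big)\le u_t\sqrt{t/2}.$$
The last step holds because $y/\sqrt{1+y^2}-1/\sqrt2$ has the sign of $y-1$. In every case $\bar R_n\le x_n$ for large $n$. Let $\varepsilon\to0$. $\square$

## G Proof of Theorem 5

Here $p$ denotes the probability of arm 1, and $v(p)=p(1-p)$.

### G.1 Upper bounds

We stabilize the regularizer with a small logarithmic barrier, a device used by Bubeck et al. (2018). Let $\Psi_t=\Gamma_t-b_t\log(4v)$, with the following choices.

- For part (I), $\Gamma_t=-2\sqrt{(n+1-t)v}$ and $b_t=10n^{1/4}$.
- For part (II), $\Gamma_t=\sqrt t\,G$ and $b_t=10t^{1/4}$, where $G=G_a$ attains $\gamma$.

Define
$$d_t=Y_t\Big(\frac{\mathbf 1\{A_t=1\}}{p_t}-\frac{\mathbf 1\{A_t=2\}}{1-p_t}\Big),\qquad S_t=\sum_{s\le t}d_s,\qquad \Phi_t(z)=\sup_p\{pz-\Psi_t(p)\}.$$
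The policy plays $p_t=\Phi_t'(S_{t-1})$. The estimate $d_t$ is unbiased for $r_{1,t}-r_{2,t}$. Both $|d_t|$ and its conditional second moment are at most $1/v(p_t)$.

We have $\Psi_t''\ge b_t/(2v^2)$. Hence $z\mapsto1/v(\Phi_t'(z))$ is $(2/b_t)$-Lipschitz. As $z$ moves from $S_{t-1}$ to $S_t$, the value $v(\Phi_t'(z))$ therefore changes by a factor $1+\mathcal O(1/b_t)$, and $\Phi_t'(z)$ changes by $\mathcal O(1/b_t)$. Taylor's theorem, with $\Phi_t''\le1/\Gamma_t''(\Phi_t')$, now yields
$$\mathbb E\big[\Phi_t(S_t)-\Phi_{t-1}(S_{t-1})-p_td_t\mid\text{past}\big]\le\Gamma_{t-1}(p_t)-\Gamma_t(p_t)+\frac{1+\epsilon_t}{2v(p_t)\Gamma_t''(p_t)}.$$
Here $\epsilon_t$ is deterministic and tends to zero as $b_t\to\infty$. In part (II) this uses the positivity and uniform continuity of $G$.

In part (I), the right side is at most $\frac12\big[(1+\epsilon_t)(n+1-t)^{-1/2}-(n+2-t)^{-1/2}\big]$. In part (II), equation (2) bounds it by $\epsilon_t\gamma/(2\sqrt t)$. Both bounds sum to $o(\sqrt n)$.

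Use $\Phi_n(S_n)\ge uS_n-\Psi_n(u)$ with $u\in\{1/n,1-1/n\}$. This gives
$$2\mathcal R_n\le\Phi_0(0)+\max_p\Gamma_n(p)+o(\sqrt n).$$
The right side is $(1+o(1))\sqrt n$ in part (I) and $(\gamma+o(1))\sqrt n$ in part (II).

### G.2 An adversary built from a Brownian path

Let $\sigma(t,p)\ge0$ be bounded and Lipschitz, and suppose it vanishes for $p$ outside a compact subinterval of $(0,1)$. Let $W$ be a Brownian motion, and let
$$dP_t=\sigma(t,P_t)\,dW_t,\qquad P_{t_0}=1/2.$$
Put $F_t=\sigma(t,P_t)/\sqrt{v(P_t)}$.

**Lemma 2.** *Let $T\ge t_0$ be a stopping time. Let $H$ be a bounded function of $W$ with $H\ge T+\varepsilon$ for some $\varepsilon>0$. As $N\to\infty$, uniformly over policies $\pi$,*
$$2\,\mathbb E\big[\mathcal R_{\lceil NH\rceil}(\pi)\big]\ge\sqrt N\Big(\mathbb E\int_{t_0}^TF_t\,dt-o(1)\Big).$$

*Proof.* Draw $W$, and then draw $I\in\{1,2\}$ with $\mathbb P(I=1\mid W)=P_\infty$. The environment gives zero centered rewards for the first $\lfloor Nt_0\rfloor$ rounds. It then keeps a clock $u$, starting at $t_0$. It remains *active* until $u\ge T$ or until round $\lceil N\sup H\rceil$ has been played. After that it gives zero centered rewards again.

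In an active round, let $p$ be the policy's probability of playing arm 1. There are two cases.

1. If $|p-P_u|>N^{-1/4}$, set $(r_1,r_2)=\operatorname{sign}(P_u-p)\,(1,-1)$ and advance the clock by $1/N$.

2. Otherwise, set $e_1=c(1-P_u)$ and $e_2=cP_u$, with $c>0$ chosen so that $pe_1^2+(1-p)e_2^2=1/N$. Let $\tau_j$ be the first time after $u$ at which $|W-W_u|=e_j$. Set
$$r_1=(W_{\tau_1}-W_u)/e_1,\qquad r_2=-(W_{\tau_2}-W_u)/e_2.$$
After arm $A$ is played, advance the clock to $\tau_A$.

Given $(W,I)$, this is an adaptive environment, and both the horizon $\lceil NH\rceil$ and the comparator $I$ are fixed. The left side of the lemma is therefore at least $\mathbb E\sum_{t\le\lceil NH\rceil}(r_{I,t}-Y_t)$.

Condition on the past actions and on $W$ up to the current clock. These determine all past observations, and the strong Markov property applies at the clock time. In case 1, the conditional mean of $r_I-Y$ is $2|p-P_u|\ge2N^{-1/4}$. In case 2, $Y$ has conditional mean zero. By the Itô isometry, the conditional mean of $r_I$ is
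$$\mathbb E\big[r_1P_{\tau_1}+r_2(1-P_{\tau_2})\big]=\sum_{j=1}^2\frac1{e_j}\,\mathbb E\int_u^{\tau_j}\sigma(t,P_t)\,dt=\sigma(u,P_u)(e_1+e_2)+\mathcal O(1/N).$$
Here $e_1+e_2=c=(1+o(1))/\sqrt{Nv(P_u)}$. So every active round has conditional expected regret at least $(F_u-o(1))/\sqrt N$ in centered units.

In both cases, the clock increment has conditional mean $1/N$ and conditional second moment $\mathcal O(N^{-2})$. Let $u_k$ be the clock after $k$ active rounds. Doob's inequality gives
$$\mathbb E\max_k|u_k-t_0-k/N|^2=\mathcal O(1/N).$$
Since $F$ is bounded and continuous, the sum of $F_u/N$ over active rounds converges in mean to $\int_{t_0}^TF_t\,dt$.

Finally, the environment is still active after round $\lceil NH\rceil$ with probability $\mathcal O(1/N)$. Discarding those rounds changes the expected regret by $\mathcal O(1)$. $\square$

### G.3 Lower bound for part (I)

Take $t_0=0$ and $H=1$. Let $\sigma=2v(p)/\sqrt{1-t}$ on $[0,1-\varepsilon]\times[\varepsilon,1-\varepsilon]$, extended to satisfy the assumptions of §G.2. Let $T$ be the exit time of $(t,P_t)$ from this rectangle.

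By Itô's formula, $V_t=2\sqrt{(1-t)v(P_t)}$ has drift $-F_t$ before $T$. Thus
$$\mathbb E\int_0^TF_t\,dt=1-\mathbb EV_T\ge1-2\sqrt\varepsilon.$$
Apply Lemma 2 and let $\varepsilon\to0$.

### G.4 Lower bound for part (II)

Fix $\varepsilon\in(0,1/4)$. The symmetric function $\psi_a=\partial G_a/\partial a$ solves
$$\psi''=-\frac\psi{vG_a^2},\qquad\psi(1/2)=1,\quad\psi'(1/2)=0.$$
For large $a$, it is positive on $[\varepsilon,1-\varepsilon]$. It cannot be positive there for every $a$, by (3). Let $a=a_\varepsilon$ be the largest value for which it has a zero in this interval, and write $G=G_a$ and $\psi=\psi_a$.

Then $0\le\psi\le1$ on the interval. Zeros of a nontrivial solution are simple, so $\psi$ vanishes exactly at the endpoints, with nonzero slope. Consequently there is a finite $B$ with
$$G(\varepsilon)-G(p)\le B\psi(p)\qquad(\varepsilon\le p\le1-\varepsilon).\tag{14}$$

Take $t_0=1$, and let $\sigma=G(p)\sqrt{v(p)/t}$ on this interval, extended as before. Let $\tau$ be the exit time of $P$ from the interval, and put $T=\tau\wedge t_1$. By Itô's formula, before $\tau$ the process $\sqrt t\,\psi(P_t)$ has zero drift, while $\sqrt t\,G(P_t)$ has drift $G(P_t)/\sqrt t=F_t$.

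The first fact gives $\mathbb E[\sqrt T\psi(P_T)]=1$. Since $\psi$ vanishes at the exit points, $\mathbb P(\tau>t)\ge t^{-1/2}$ for all $t\ge1$. Hence $\mathbb E\sqrt T\to\infty$ as $t_1\to\infty$. The second fact and (14) give
$$\mathbb E\int_1^TF_t\,dt=\mathbb E\big[\sqrt T\,G(P_T)\big]-a\ge G(\varepsilon)\,\mathbb E\sqrt T-B-a.$$

Suppose a policy satisfies $2\mathcal R_n\le c\sqrt n$ for all large $n$. Lemma 2 with $H=T+1$ yields
$$c\,\big(\mathbb E\sqrt T+1\big)\ge G(\varepsilon)\,\mathbb E\sqrt T-B-a.$$
Letting $t_1\to\infty$ gives $c\ge G_{a_\varepsilon}(\varepsilon)$ for every $\varepsilon\in(0,1/4)$.

In particular $G_{a_\varepsilon}(1/4)\le c$, so (3) keeps $a_\varepsilon$ bounded away from zero. The bound $G_a''\le1/(av)$ then implies $G_{a_\varepsilon}(0)-G_{a_\varepsilon}(\varepsilon)\to0$ as $\varepsilon\to0$. Since $G_{a_\varepsilon}(0)\ge\gamma$, we conclude that $c\ge\gamma$. $\square$
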